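\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\GL}{\ensuremath{\mathsf{GL}}}
\newcommand{\Lmu}{\ensuremath{\mathsf{L}\mu}}
\newcommand{\dGL}{\ensuremath{\mathsf{dGL}}}
\newcommand{\dGLp}{\ensuremath{\mathsf{dGL}^{+}}}
\newcommand{\UC}{\ensuremath{\mathsf{UC}}}
\newcommand{\CC}{\ensuremath{\mathsf{CC}}}
\newcommand{\Coll}{\ensuremath{\mathsf{Coll}}}
\newcommand{\DC}{\ensuremath{\mathsf{DC}}}
\newcommand{\Sup}{\ensuremath{\mathsf{Sup}}}
\newcommand{\Lim}{\ensuremath{\mathsf{Lim}}}
\newcommand{\Arch}{\ensuremath{\mathsf{Arch}}}
\newcommand{\PCA}{\ensuremath{\Pi^2_1\text{-}\mathsf{CA}_0}}
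\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\wf}{\mathrm{wf}}

\title{Differential Game Logic and Third-Order Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the deductive power of proof calculi for first-order game logic and differential game logic.
Extended by the Archimedean axiom and one axiom scheme on limits of plays, differential game logic proves a formula exactly if third-order arithmetic with $\Pi^2_1$-comprehension and dependent choice proves it valid.
The sets definable in differential game logic are exactly the provably $\Delta^2_1$ sets of that theory.
Adding $\Sigma^2_1$-choice, a well-ordering of the reals and the continuum hypothesis proves no further formula valid.

These results follow from a theorem on first-order game logic with assignments and two distinct constants, which needs no coding.
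Its calculus has the same deductive power as second-order logic with comprehension for properties that have unique certificates.
Over theories with pairing, uniqueness can be dropped.
\end{abstract}

\section{Introduction}

Differential game logic \dGL{} \cite{P15} extends Parikh's game logic \cite{Parikh} to hybrid games, in which two players control assignments, loops and differential equations over the reals.
The formula $\dia{\gamma}\varphi$ says that Angel can force $\varphi$ in the game $\gamma$.
All reasoning about loops rests on one unfolding axiom and one induction rule, whose invariant has to be a formula of the logic.

Abou El Wafa and Platzer \cite{AP22,AP25} showed that first-order game logic and the first-order modal $\mu$-calculus agree in expressive and deductive power, and that differential equations are fixpoints.
Hence \dGL{} is complete relative to its fragment without differential equations.
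That fragment is as expressive as the whole logic, and no fragment of bounded fixpoint alternation can take its place \cite{AP22}.
Relative completeness therefore leaves a basic question open: \emph{which true statements about hybrid games have a proof?}

A mathematician has many more tools than the calculus appears to offer.
She can quantify over arbitrary sets of states, form the set of states for which some invariant and some ranking relation exist, and choose moves by a well-ordering of the reals.
These arguments belong to third-order arithmetic, and the sets they mention need not be defined by any formula of \dGL.

This paper shows that all those tools can be eliminated.
Let \dGLp{} be the calculus of \cite{AP22} with two additions: the Archimedean axiom, and a scheme saying that a player who can shrink an interval forever can name a point of the limit in advance.
Then for every formula $\varphi$ of \dGL{} (Theorem~\ref{thm:dgl})
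\[
  \dGLp\vdash\varphi
  \qquad\text{iff}\qquad
  \PCA+\DC\vdash\text{``$\varphi$ is valid''},
\]
where \DC{} is dependent choice for reals.
The right side may also use $\Sigma^2_1$-choice, a well-ordering of the reals and the continuum hypothesis.
Some addition to the calculus is necessary, because the original one has a model in the real algebraic numbers.

The closest earlier result is M\"ollerfeld's theorem \cite{Moe} that $\Pi^1_2$-comprehension is conservative over the $\mu$-calculus on the natural numbers.
Over the reals, every set that is added to a model must respect the least upper bound principle, so the domain cannot be treated as countable.
The proof below works over any domain and preserves arbitrary axiom schemes.
It first shows that the induction rule suffices to iterate \emph{nonmonotone} operators.
Such an iteration then collects certificates, using those found so far to define further ones, until no new instance can be certified.
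Compactness does the rest.

There are three contributions.
The first is a characterization of provability in first-order game logic by a comprehension principle, over every theory and without any coding assumption (Theorem~\ref{thm:main}).
It includes a short proof of M\"ollerfeld's conservation theorem.
The second is the equivalence of \dGLp{} with third-order arithmetic stated above.
The third is a witnessing theorem: if $\PCA+\DC$ proves that some set of states has a property expressible by fixpoints, then a hybrid game with a real parameter provably defines such a set.
This identifies the winning regions of hybrid games with the provably $\Delta^2_1$ sets (Corollary~\ref{cor:delta}).

\section{Preliminaries}

Signatures are countable and contain constants $0,1$, and $0\neq1$ counts as a logical axiom.
Up to Section~\ref{sec:equi}, lowercase variables other than $z$ may stand for tuples.
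The section $\{y:R(x,y)\}$ is written $R_x$.
Finitely many relations are identified with a single one by tagging and padding tuples with $0$ and $1$.

\emph{Fixpoint formulas} are first-order formulas with relation variables and the additional construct $[\mu X x.\psi](t)$, where $X$ occurs only positively in $\psi$.
The formula $\psi$ may have further free variables of both kinds.
Greatest fixpoints $\nu$ are defined by duality.
The \emph{depth} of a formula is its nesting depth of fixpoints.

\begin{definition}
A \emph{general structure} $(M,\X)$ is a first-order structure $M$ with a family $\X$ of relations of all positive arities, over which the relation variables range.
In it $[\mu X x.\psi](t)$ is read as
\[
  \forall X\,\big(\forall x\,(\psi\to X(x))\to X(t)\big).
\]
The structure is \emph{closed} iff $\X$ contains every relation that a fixpoint formula defines with parameters from $M$ and $\X$.
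\end{definition}

In any general structure, a formula positive in $X$ is monotone in $X$, by induction on the formula.
In a closed structure, the intersection of the pre-fixpoints in $\X$ belongs to $\X$.
By the Knaster--Tarski argument it is a fixpoint and the least pre-fixpoint in $\X$.
Closedness is axiomatizable in many-sorted first-order logic, so the compactness and L\"owenheim--Skolem theorems apply.
Provability from second-order axioms always means provability in this many-sorted logic, that is, truth in all general models.

The formula $\wf(S)$ says that every nonempty relation in $\X$ of the appropriate arity has an $S$-minimal element.
In closed structures it is equivalent to the fixpoint formula $\forall y\,[\mu W y.\forall x(S(x,y)\to W(x))](y)$.

A \emph{theory} is a set of sentences $\forall X_1\dots\forall X_n\,\psi$ with $n\geq0$ and $\psi$ a fixpoint formula.
Its \emph{instances} arise by substituting fixpoint formulas without free relation variables for the $X_i$ and closing universally.
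Thus theories may contain axiom schemes.
A theory \emph{has pairing} iff one fixpoint formula defines an injection $M\times M\to M$ in all its closed models.

\begin{lemma}[Hulls]\label{lem:hull}
Let $(M,\X)$ be closed and $M_0\subseteq M$.
Call a relation \emph{definable} if a fixpoint formula defines it with parameters from $M_0$ and without relation parameters.
Suppose that every nonempty definable subset of $M$ meets $M_0$, and let $\X_0$ consist of the restrictions of the definable relations to $M_0$.
Then the \emph{hull} $(M_0,\X_0)$ is closed, and it is a model of every theory whose instances hold in $(M,\X)$.
\end{lemma}

\begin{proof}
Note that $M_0$ is a substructure.
Both claims follow once every fixpoint formula, applied to elements of $M_0$ and definable relations, is shown to keep its truth value under restriction.
Proceed by induction on the formula.
Quantifiers are handled by the assumption on $M_0$.
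At a fixpoint, a definable relation is a pre-fixpoint iff its restriction is, because a counterexample can be found in $M_0$.
The least pre-fixpoint in $\X$ is definable, so it restricts to the least one in $\X_0$.
\end{proof}

\section{Proof Calculi and Certificates}

\subsection{First-Order Game Logic}

The games of first-order game logic \GL{} are built here from the assignments $x:=\theta$ and $x:=*$ and tests $?\varphi$ by choice $\cup$, composition, repetition $\gamma^*$ and duality $\gamma^{\mathrm d}$.
Uninterpreted transitions are not considered.
The formula $\dia{\gamma^*}\varphi$ denotes the least fixpoint of $X\mapsto\varphi\lor\dia\gamma X$.
For Demon's repetition, $\dia{\gamma^\times}\varphi$ denotes the greatest fixpoint of $X\mapsto\varphi\land\dia\gamma X$.
The calculus of \cite{AP22} consists of first-order reasoning, axioms that decompose games, a monotonicity rule, and
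\[
  \dia{\gamma^*}\varphi\leftrightarrow\varphi\lor\dia\gamma\dia{\gamma^*}\varphi
  \qquad\qquad
  \frac{(\varphi\lor\dia\gamma\chi)\to\chi}{\dia{\gamma^*}\varphi\to\chi}.
\]
The first-order modal $\mu$-calculus \Lmu{} instead has fixpoints $\mu X.\psi$ over propositional variables.
It has the axiom $\mu X.\psi\leftrightarrow\psi(\mu X.\psi)$ and the rule that infers $\mu X.\psi\to\chi$ from $\psi(\chi)\to\chi$.

In both calculi, first-order reasoning is understood to apply to all formulas.
That is, every first-order validity is provable, where assignments act as substitutions and quantifiers, and fixpoints count as atomic formulas in their object variables.

\begin{theorem}[Abou El Wafa and Platzer \cite{AP22,AP25}]\label{thm:source}
There are translations $\sharp$ from \GL{} to \Lmu{} and $\flat$ from \Lmu{} to \GL{} such that $\vdash_{\GL}\varphi$ iff $\vdash_{\Lmu}\varphi^\sharp$, and $\vdash_{\Lmu}(\psi^\flat)^\sharp\leftrightarrow\psi$ for $\psi$ without free propositional variables.
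\end{theorem}

The translation $\sharp$ just spells out the denotational semantics of games.
An \Lmu-formula is read as a fixpoint formula by giving each propositional variable all object variables of the formula as arguments.
This gives \GL-formulas a meaning in general structures.
The next lemma is a Henkin argument, carried out in Appendix~\ref{app}.

\begin{lemma}[Henkin completeness]\label{lem:henkin}\
\begin{enumerate}
\item Every fixpoint formula without free relation variables is equivalent over closed structures to a \GL-formula.
\item A \GL-formula is derivable from a set $\Delta$ of \GL-formulas iff it is valid in every closed structure in which $\Delta$ is valid.
\end{enumerate}
\end{lemma}

By the first part, such fixpoint formulas can be used as \GL-formulas.
Write $T\vdash_{\GL}\varphi$ iff $\varphi$ is derivable from the instances of the theory $T$.
The second part and Lemma~\ref{lem:hull} with $M_0=M$ give
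\begin{equation}\label{eq:henkin}
  T\vdash_{\GL}\varphi\quad\text{iff}\quad\text{$\varphi$ is valid in all closed models of $T$.}
\end{equation}

\subsection{Certificates}

A program or game is commonly verified by exhibiting invariants and ranking relations and checking first-order conditions on them.

\begin{definition}
A \emph{verification condition} $\kappa(x,\bar X)$ is a conjunction of a first-order formula and finitely many formulas $\wf(X_i)$.
It may have further object and relation parameters.
A solution $\bar X$ is a \emph{certificate} for $x$.
The schemes of \emph{certificate comprehension}, \emph{unique certificate comprehension} and \emph{collection} are
\begin{align*}
\CC&\quad \exists Y\,\forall x\,\big(Y(x)\leftrightarrow\exists\bar X\,\kappa(x,\bar X)\big),\\
\UC&\quad \forall x\,\exists^{\leq1}\bar X\,\kappa(x,\bar X)\ \to\ \exists Y\,\forall x\,\big(Y(x)\leftrightarrow\exists\bar X\,\kappa(x,\bar X)\big),\\
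\Coll&\quad \exists\bar Z\,\forall x\,\big(\exists\bar X\,\kappa(x,\bar X)\to\exists z\,\kappa(x,\bar Z_{x,z})\big).
\end{align*}
\end{definition}

The tuple $\bar X$ may be empty, so \UC{} contains first-order comprehension.
The schemes are impredicative.
A certificate need not be definable, and it may depend on the set $Y$ being formed.

\section{Stages}

\subsection{Runs of an Operator}

Let $(M,\X)$ satisfy first-order comprehension, and let $\Phi$ be an operator on the $k$-ary relations in $\X$ with $C\subseteq\Phi(C)$.
It need not be monotone.

\begin{definition}
A \emph{run} of $\Phi$ is a total preorder ${\preceq}\in\X$ on a possibly empty set $D\subseteq M^k$, its \emph{field}, whose strict part satisfies $\wf(\prec)$, such that
\[
  D_{\preceq y}=\Phi(D_{\prec y})\qquad\text{for all }y\in D.
\]
Here $D_{\preceq y}=\{x:x\preceq y\}$ and $D_{\prec y}=\{x:x\prec y\}$.
The run is \emph{complete} iff $\Phi(D)=D$.
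\end{definition}

\begin{lemma}[Runs]\label{lem:runs}\
\begin{enumerate}
\item Of any two runs, one is an initial segment of the other.
\item If the union of all runs belongs to $\X$, then it is the only complete run.
\item If $\Phi(C)=C\cup F(C)$ with $F$ monotone, then the field of a complete run is the least pre-fixpoint of $F$ in $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given runs $\preceq$ and $\preceq'$, let $A$ be the set of $y\in D$ such that every $x\preceq y$ lies in $D'$ and satisfies $D_{\prec x}=D'_{\prec'x}$.
For such $x$ also $D_{\preceq x}=D'_{\preceq'x}$.
So $A$ is a common initial segment on which the orders agree.
Suppose it is proper in both, and take minimal $y\in D\setminus A$ and $y'\in D'\setminus A$.
Then $D_{\preceq y}=\Phi(A)=D'_{\preceq'y'}$, and all elements of $\Phi(A)\setminus A$ have the set $A$ of strict predecessors in both runs.
Hence $y\in A$, a contradiction.

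(2) By (1) every run is an initial segment of the union, so the union is a run.
If it were not complete, adding $\Phi(D)\setminus D$ as a top class would give a longer run.
A complete run has no proper extension, since a minimal new element would lie in $\Phi(D)=D$.

(3) Completeness gives $F(D)\subseteq D$.
If $F(X)\subseteq X$ and $y$ were minimal in $D\setminus X$, then $y\in\Phi(D_{\prec y})\subseteq X$.
\end{proof}

\subsection{Nonmonotone Iteration from Fixpoint Induction}

Kreutzer \cite{Kreutzer} proved that inflationary fixpoints are definable by nested least fixpoints in the standard semantics.
The next theorem shows that this holds in closed structures as well, where ordinals are not available.
By Lemma~\ref{lem:henkin} it is therefore provable in \GL.
Defining the stage comparison relation with an inner fixpoint is Kreutzer's idea.

\begin{theorem}[Stages]\label{thm:stages}
Let $(M,\X)$ be closed and $\Phi(C)=C\cup\{x:\varphi(x,C)\}$ for a fixpoint formula $\varphi$ in which $C$ may occur with both polarities.
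Then $\Phi$ has a complete run.
\end{theorem}

\begin{proof}
In the formula $x\in\Phi(C)\land y\notin\Phi(C)$, replace the positive occurrences of $C$ by $A$ and the negative ones by $\lnot B$.
The result $\psi(x,y,A,B)$ is positive in $A$ and $B$.
It has the original meaning when $A=C$ and $B$ is the complement of $C$.
Define
\[
  \Gamma(R)(x,y)\;\equiv\;
  \big[\nu B\,u.\ \forall v\,(B(v)\lor R(v,u))\land\psi(x,y,R(\cdot,u),B)\big](y).
\]
This is positive in $R$.
From now on let $R$ be its least fixpoint.
Every run $\preceq$ with field $D$ has two properties.

\emph{(a) If $x\in D$ and $y\notin D_{\preceq x}$, then $R(x,y)$.}
Let $x$ be a minimal counterexample, let $y\notin D_{\preceq x}$, and let $B$ be the complement of $D_{\prec x}$.
For $u\in B$ and $v\prec x$ one has $u\notin D_{\preceq v}$, so $R(v,u)$ by minimality.
Thus $u$ satisfies the first conjunct, and $R(\cdot,u)\supseteq D_{\prec x}$.
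The equation for runs gives $\psi(x,y,D_{\prec x},B)$, so $u$ satisfies the second conjunct by monotonicity.
Hence $B$ is a post-fixpoint containing $y$, and $(x,y)\in\Gamma(R)=R$.
So $x$ is no counterexample.

\emph{(b) If $y\in D$ and $R(x,y)$, then $x\prec y$.}
It suffices to show that $R'=\{(x,y):y\notin D\text{ or }x\prec y\}$ is a pre-fixpoint of $\Gamma$.
Suppose $\Gamma(R')(x,y)$ and $y\in D$.
The inner fixpoint $B$ contains $y$, so $B\cap D$ has a minimal element $u$.
Then $R'(\cdot,u)=D_{\prec u}$.
The complement of $B$ is contained in $D_{\prec u}$ by the first conjunct, and contains it by minimality.
So the second conjunct says that $x\in\Phi(D_{\prec u})$ and $y\notin\Phi(D_{\prec u})$.
This means $x\preceq u\prec y$.

For any $y$, let $\preceq_y$ be the relation $\{(x,x'):\lnot R(x',x)\}$ restricted to $\Phi(R(\cdot,y))$.
If $y$ lies in the field of a run, then by (a) and (b) the relation $\preceq_y$ is the restriction of that run to $D_{\preceq y}$.
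Hence the union of all runs is the union of those $\preceq_y$ that are runs.
Being a run is expressed by a fixpoint formula, so this union belongs to $\X$.
Lemma~\ref{lem:runs}(2) concludes the proof.
\end{proof}

\subsection{Fixpoints from Certificates}

Conversely, runs serve as certificates for fixpoints.
Over the natural numbers this is a familiar use of approximants \cite{Moe,CD}.

\begin{proposition}[Certification]\label{prop:cert}
For every fixpoint formula $\psi(x,\bar P)$, with all free variables shown, there is a verification condition $\delta_\psi(Y,\bar U,\bar P)$ with the following property.
In every model of \UC{} and for all $\bar P$, it has exactly one solution $(Y,\bar U)$, and $Y=\{x:\psi(x,\bar P)\}$.
In particular, every model of \UC{} is closed.
\end{proposition}

\begin{proof}
Use induction on the depth.
A formula is a first-order combination of its outermost fixpoints.
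Given conditions for those, conjoin them and add the first-order definition of $Y$.
So let $\psi(y,p)$ be $[\mu X y.\eta(y,p,X)](y)$, suppressing $\bar P$.
By the induction hypothesis, $\Phi_p(C)=C\cup\{y:\eta(y,p,C)\}$ is an operator on $\X$.

Consider the statement that every section $Q_p$ of a relation $Q$ is a run of $\Phi_p$.
Apart from well-foundedness, it is a fixpoint formula of smaller depth in $Q$.
Well-foundedness of all sections is $\wf(S)$, where $S$ relates $(p,x)$ to $(p,y)$ iff $x$ strictly precedes $y$ in $Q_p$.
By the induction hypothesis, the statement therefore holds iff a certain verification condition has a solution in auxiliary relations, and this solution is determined by $Q$.
The same applies to complete runs.

For given $(p,x,y)$ require in addition that all sections other than $Q_p$ are empty, that $x$ is in the field of $Q_p$, and that $y$ is in its top class.
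By Lemma~\ref{lem:runs}(1) there is at most one certificate.
So \UC{} yields the relation $Q^*$ of all $(p,x,y)$ that have one.
Each $Q^*_p$ is the union of all runs of $\Phi_p$, hence its only complete run.
Let $\delta_\psi$ say that every $Q_p$ is a complete run of $\Phi_p$ and that $Y(y,p)$ holds iff $y$ is in the field of $Q_p$.
It has exactly one solution, and $Y$ is correct by Lemma~\ref{lem:runs}(3).
\end{proof}

\section{Equi-Potency with Certificate Comprehension}\label{sec:equi}

\subsection{Collecting Certificates}

The aim is a relation $Z$ that stores a certificate for every $x$ that has one.
The difficulty is that adding $Z$ makes new relations definable, and these may certify further $x$.
Theorem~\ref{thm:stages} resolves this circularity for any finite number of definitions.

\begin{lemma}[Collecting]\label{lem:collect}
Let $T$ be a theory with a closed model, and let $\kappa(x,X)$ be a fixpoint formula with all free variables shown.
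Suppose that $T$ has pairing or contains the sentence $\forall X\forall X'\forall x\,(\kappa(x,X)\land\kappa(x,X')\to X=X')$.
Then, for a new predicate symbol $Z$, there is a closed model of $T$ and
\begin{equation}\label{eq:W}
  \forall X\,\forall x\,\big(\kappa(x,X)\to\exists z\,\kappa(x,Z_{x,z})\big).
\end{equation}
\end{lemma}

\begin{proof}
By compactness and Lemma~\ref{lem:hull}, it suffices to satisfy $T$ together with finitely many instances of \eqref{eq:W}.
Let these substitute the relations $\chi^1_b(Z),\dots,\chi^n_b(Z)$ for $X$.
They are defined by fixpoint formulas that have object parameters $b$ and may mention $Z$.
Fix a closed model $(M,\X)$ of $T$.
A suitable $Z$ will be found in $\X$.

There is a single definable family $\chi_{x,z}(C)$ such that for all $x$ and all $C\in\X$
\begin{equation}\label{eq:merge}
  \bigvee_i\exists b\ \kappa(x,\chi^i_b(C))\quad\text{implies}\quad\exists z\ \kappa(x,\chi_{x,z}(C)).
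\end{equation}
With pairing, let $z$ code $i$ and $b$.
With uniqueness, ignore $z$ and take the union of all $\chi^i_b(C)$ that satisfy $\kappa(x,\cdot)$, since these are all equal.
Define
\[
  \Phi(C)=C\cup\{(x,z,w): C_x=\emptyset,\ \ \kappa(x,\chi_{x,z}(C)),\ \ w\in\chi_{x,z}(C)\}.
\]
By Theorem~\ref{thm:stages} this operator has a complete run $\preceq$.
Let $Z$ be its field.
Suppose that some $\chi^i_b(Z)$ satisfies $\kappa(x,\cdot)$.

\emph{Case $Z_x\neq\emptyset$.}
Take a minimal tuple $e=(x,z,w)$ among those in $Z$ that begin with $x$, and put $C=Z_{\prec e}$.
Since $e\in\Phi(C)\setminus C$, the formula $\kappa(x,\chi_{x,z}(C))$ holds and $\Phi(C)_{x,z}=\chi_{x,z}(C)$.
No $e'\succ e$ begins with $x$, because $Z_{\prec e'}$ contains $e$, so that $\Phi$ adds no such tuple to it.
Hence $Z_{x,z}=\chi_{x,z}(C)$, which satisfies $\kappa(x,\cdot)$.

\emph{Case $Z_x=\emptyset$.}
By \eqref{eq:merge} there is $z$ with $\kappa(x,\chi_{x,z}(Z))$.
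As $\Phi(Z)=Z$, the relation $\chi_{x,z}(Z)$ is empty and so equals $Z_{x,z}$.
\end{proof}

\begin{proposition}[Model existence]\label{prop:exist}
A theory with a closed model has a closed model of \UC.
If the theory has pairing, it has a closed model of \CC{} and \Coll.
\end{proposition}

\begin{proof}
Starting from the given theory, build theories $T_0\subseteq T_1\subseteq\cdots$ in growing signatures, each with a closed model.
Arrange that every fixpoint formula of the following two forms in the final signature is treated at some step $n$.
\begin{itemize}
\item For $\psi(z)$, add $\exists z\,\psi(z)\to\psi(c)$ with a new constant $c$.
\item For $\kappa(x,X)$, in the presence of pairing add \eqref{eq:W}.
Otherwise, if $T_n$ and the uniqueness sentence for $\kappa$ have a common closed model, add that sentence and \eqref{eq:W}.
If they do not, add nothing.
\end{itemize}
Lemma~\ref{lem:collect} justifies the second step.
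By compactness, the union has a closed model.
Pass to its hull on the set of values of constants, which is a closed model of every $T_n$.

In the hull, all objects and relations are definable without parameters.
So every verification condition with parameters is equivalent to a formula $\kappa(x,X)$ that was treated at some step $n$.
If its certificates are unique, the hull itself shows that $T_n$ and the uniqueness sentence have a closed model.
So \eqref{eq:W} holds in this case, and with pairing it holds always.
It gives \Coll{} for $\kappa$.
It also makes $\exists X\,\kappa(x,X)$ equivalent to the fixpoint formula $\exists z\,\kappa(x,Z_{x,z})$, which gives comprehension.
\end{proof}

\subsection{Relating the Proof Systems}

\begin{theorem}[Equi-potency]\label{thm:main}
For every theory $T$ and \GL-formula $\varphi$,
\[
  T\vdash_{\GL}\varphi\quad\text{iff}\quad T+\UC\vdash\varphi.
\]
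If $T$ has pairing, these are also equivalent to $T+\CC\vdash\varphi$ and to $T+\CC+\Coll\vdash\varphi$.
\end{theorem}

\begin{proof}
If $T\vdash_{\GL}\varphi$, then $\varphi$ holds in all models of $T+\UC$ by \eqref{eq:henkin} and Proposition~\ref{prop:cert}, and \CC{} implies \UC.
Otherwise the theory $T+\exists x\,\lnot\varphi$ has a closed model by \eqref{eq:henkin}, and Proposition~\ref{prop:exist} applies to it.
\end{proof}

\begin{theorem}[Witnessing]\label{thm:witness}
Let $T$ have pairing and let $\psi(x,X)$ be a fixpoint formula with all free variables shown.
If $T+\CC+\Coll\vdash\exists X\,\psi(x,X)$, then there is a \GL-formula $\chi(w,x,z)$ with
\[
  T\vdash_{\GL}\exists z\ \psi(x,\{w:\chi(w,x,z)\}).
\]
\end{theorem}

\begin{proof}
For new constants $c$, the theory $T+\forall X\,\lnot\psi(c,X)$ has no closed model by Proposition~\ref{prop:exist}.
By Lemma~\ref{lem:hull} and compactness, finitely many instances of the new axiom cannot hold together in a closed model of $T$.
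Merge their substituted formulas into one by pairing, replace $c$ by $x$, and apply \eqref{eq:henkin}.
\end{proof}

\begin{example}[Arithmetic and set theory]
Let $T$ be Peano arithmetic with induction for all $X$.
By Kleene's normal form \cite{Simpson}, the formulas $\exists\bar X\kappa$ are the $\Sigma^1_2$-formulas.
So $T+\CC$ is $\Pi^1_2\text{-}\mathsf{CA}_0$, and Theorem~\ref{thm:main} recovers M\"ollerfeld's conservation theorem.

Let $T$ be $\mathsf{ZF}$ with separation and replacement for all $X$.
A nonempty class without minimal elements contains a nonempty set without minimal elements: close a singleton under taking the predecessors of least rank in the class.
So $\wf$ is first-order, and $T+\CC$ is G\"odel--Bernays set theory, without choice, plus $\Pi^1_1$-comprehension.
Its theorems about sets are thus exactly those that game logic derives from $\mathsf{ZF}$.
\end{example}

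\begin{example}[Uniqueness is needed without pairing]
Let $T$ say that the domain is totally preordered with classes of size two, that the strict order and its converse are well-founded, and that no $X$ contains exactly one element of each class.
Any finitely many instances hold in a large finite structure, since swapping a class that contains no parameter or constant is an automorphism.
So $T$ has a closed model.
But \CC{} forms the set of $x$ such that the classes up to $x$ have a transversal, and induction shows that every $x$ belongs to it.
Hence $T+\CC$ is inconsistent.
\end{example}

\section{Hybrid Games}

\subsection{Third-Order Arithmetic}

Third-order arithmetic is presented here with the reals as objects.
The signature is that of ordered rings with a predicate $N$ for the natural numbers.
First-order formulas, which may have relation parameters, are called \emph{projective}.
The $\Sigma^2_1$- and $\Pi^2_1$-formulas are $\exists\bar X\theta$ and $\forall\bar X\theta$ with $\theta$ projective.
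The \emph{basic axioms} say that the domain is an ordered field, that $N$ contains $0$ and is closed under $+1$, that every $X$ with these two properties includes $N$, and
\begin{itemize}
\item[\Sup] every nonempty bounded $X$ has a least upper bound.
\end{itemize}
The system \PCA{} consists of the basic axioms and comprehension for $\Sigma^2_1$-formulas or, equivalently, $\Pi^2_1$-formulas.

The basic axioms and projective comprehension provide the usual coding.
The field is real closed and Archimedean with respect to $N$.
A set $A\subseteq N$ is coded by the point $\sum_{k\in A}2\cdot3^{-k-1}$ of the Cantor set, which exists by \Sup.
Fix an enumeration $(q_j)$ of the rationals and a bijection $\pi:N^2\to N$ with $\pi(i,j)\geq i$.
A sequence $(a_i)$ of reals is coded by the real $s$ that codes $\{\pi(i,j):q_j<a_i\}$, and $(s)_i$ denotes $a_i$.
In particular there is pairing.
The objects form a model of second-order arithmetic $\mathsf Z_2$, and \PCA{} is the usual three-sorted system up to this coding.
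Dependent choice is the sentence
\[
  \DC\qquad\forall R\,\Big(\forall x\exists y\,R(x,y)\to\forall x\exists s\,\big((s)_0=x\land\forall n{\in}N\ R((s)_n,(s)_{n+1})\big)\Big).
\]

Let $T_\R$ be the theory of the basic axioms and \DC.
Over $T_\R$ and projective comprehension, $\wf(S)$ holds iff no real codes an $S$-descending sequence.
This is a projective condition.
Therefore
\begin{equation}\label{eq:pca}
  T_\R+\CC\quad\text{is equivalent to}\quad\PCA+\DC.
\end{equation}

\subsection{Limits of Plays}

Two axioms of game logic, which involve no coding, take the place of \Sup{} and \DC.
For a formula $\rho$ that does not mention $z$, let
\[
  \gamma_\rho\;\equiv\;\tilde x:=*;\ \tilde l:=*;\ \tilde u:=*;\ ?(\rho\land l\leq\tilde l\leq\tilde u\leq u);\ x:=\tilde x;\ l:=\tilde l;\ u:=\tilde u .
\]
In this game Angel updates $x$ and passes to a subinterval of $[l,u]$, subject to $\rho$.
The axioms are
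\[
  \Arch\quad\dia{(x:=x-1)^*}\,x<0
  \qquad\qquad
  \Lim\quad\dia{\gamma_\rho^\times}\top\to\exists z\,\dia{\gamma_\rho^\times}\,(l\leq z\leq u).
\]
Thus if Angel can go on for as long as Demon demands, she can also do so while keeping a point announced in advance inside the interval.

\begin{lemma}[Limits]\label{lem:lim}
Let $(M,\X)$ be a closed structure on an ordered field, with $N$ defined as $\mu X x.(x=0\lor X(x-1))$.
It satisfies \Arch{} and \Lim{} for all $\rho\in\X$ iff it satisfies $T_\R$.
\end{lemma}

\begin{proof}
The axioms for $N$ hold by definition, and \Arch{} says that $N$ is unbounded.
Assume $T_\R$, so that \Arch{} holds.
From a state in $\dia{\gamma_\rho^\times}\top$, \DC{} gives an infinite play $(x_n,l_n,u_n)$.
For $z=\sup_n l_n$, the states of this play form a post-fixpoint that witnesses the conclusion of \Lim.

Conversely assume \Arch{} and \Lim.
For \Sup, let $X$ be nonempty and bounded.
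Start with an upper bound $u$ of $X$ and some $l$ that is not one.
Let $\rho$ say that $[\tilde l,\tilde u]$ is a half of $[l,u]$ with the same two properties.
Such a half always exists, so \Lim{} yields a point $z$.
By induction on $n\in N$, it lies in such an interval of width at most $(u-l)/(n+1)$.
By \Arch{} it is the least upper bound.
Coding is now available.

For \DC, let $R$ be serial and $a$ a real.
A \emph{chain} is a code $x$ of a finite sequence $a=a_0,\dots,a_n$ with $R(a_i,a_{i+1})$.
Since $\pi(i,j)\geq i$, it determines the digits $0,\dots,n$ of the code of any infinite extension.
Let $I(x)$ be the closed interval in the construction of the Cantor set that has these digits.
Let $\rho$ say that $\tilde x$ is a chain extending $x$ by one entry and that $[\tilde l,\tilde u]=I(\tilde x)$.
The states $(x,I(x))$ form a post-fixpoint, so \Lim{} applies to the chain with the single entry $a$ and yields $z$.

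Let $W$ be the set of chains $x$ whose state satisfies $\dia{\gamma_\rho^\times}(l\leq z\leq u)$.
By induction, each chain in $W$ has extensions in $W$ of every greater length.
Their intervals contain $z$.
So $z$ lies in the Cantor set, and for each entry $a_i$ of a chain in $W$ and each $j$, the digit $\pi(i,j)$ of $z$ is $2$ iff $q_j<a_i$.
Thus $(z)_i=a_i$, and $z$ codes the required sequence.
\end{proof}

\subsection{Differential Equation Modalities}

The logic \dGL{} adds games $x'=\theta\,\&\,\psi$ for polynomial differential equations to \GL{} over ordered fields.
Its calculus in \cite{AP22} adds real arithmetic, an axiom $\&$ that removes the constraint $\psi$ by following the equation backwards, and an axiom $\nabla$.
For the vector field $F$ and closed balls $K$, axiom $\nabla$ identifies reachability of $y$ from $x$ in time $t$ within $K$ with the greatest fixpoint of
\[
  A\mapsto\left\{(x,y,t):
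  \begin{array}{l}
  x,y\in K,\quad |y-x|\leq t\|F\|_K,\quad |y-x-tF(x)|\leq\tfrac{t^2}{2}\|(DF)F\|_K,\\[2pt]
  \exists u\ \big((x,u,\tfrac t2)\in A\land(u,y,\tfrac t2)\in A\big)
  \end{array}\right\},
\]
where $\|\cdot\|_K$ is the supremum norm on $K$.
Durations $t\geq0$ are allowed here.
In this calculus every formula is provably equivalent to one without differential equations \cite{AP22}.

\begin{definition}
The calculus \dGLp{} is this calculus together with \Arch{} and all instances of \Lim.
\end{definition}

The extension is proper.
The real algebraic numbers with all relations satisfy the original calculus, if $\nabla$ and $\&$ are taken as definitions.
They satisfy \Arch{} but not \Sup, so by Lemma~\ref{lem:lim}, applied to their hull, an instance of \Lim{} fails.
(The rationals below $e$ form a definable set without a supremum.)

In third-order arithmetic a \dGL-formula is read by its ordinary semantics.
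A loop is the intersection of its pre-fixpoints.
A differential equation refers to the existence of a solution, which is a continuous function coded by a real.
Its transition relation is thus projective, and every \dGL-formula is a fixpoint formula.

\begin{lemma}[Soundness]\label{lem:sound}
Every theorem of \dGLp{} is valid in every closed model of $T_\R$.
\end{lemma}

\begin{proof}
In view of Lemmas~\ref{lem:henkin} and~\ref{lem:lim}, only $\&$ and $\nabla$ remain.
Elementary analysis of coded functions is available, since the objects satisfy $\mathsf Z_2$ \cite{Simpson}.
Axiom $\&$ needs only uniqueness and time reversal of solutions.

For $\nabla$, follow the argument of \cite{AP22}.
The reachability relation belongs to $\X$ and is a post-fixpoint by Taylor's theorem.
Conversely let $A\in\X$ be a post-fixpoint containing $(x,y,t)$.
If $t=0$, then $x=y$.
Otherwise consider coded sequences from $x$ to $y$ with $2^m$ links in $A$, each of duration $t2^{-m}$.
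By induction along it, any such sequence can be refined by midpoints to one with $2^{m+1}$ links.
So \DC{} gives a real that codes successive refinements for all $m$.
By the first inequality, they extend to a Lipschitz curve $c:[0,t]\to K$ from $x$ to $y$.
Summing the second inequality over the links gives a total error $O(2^{-m})$.
Hence $c(r)=x+\int_0^rF(c(s))\,ds$, and $c$ is a solution.
\end{proof}

\subsection{Well-Ordering the Reals}

A well-ordering is added by forcing with its countable initial segments, as in Felgner's conservation proof for global choice \cite{Felgner}.
What needs proof is that forcing respects nested fixpoints.

\begin{lemma}[Well-ordering]\label{lem:force}
Let $(M,\X)$ be a countable closed model of $T_\R$.
There is a closed model $(M,\X')$ of $T_\R$ with $\X\subseteq\X'$ in which some ${\lhd}\in\X'$ is a well-ordering of the reals with countable proper initial segments.
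Fixpoint formulas with parameters in $(M,\X)$ have the same meaning in both.
\end{lemma}

\begin{proof}
A \emph{condition} is a real that, in $M$, codes a well-ordering of a nonempty countable set of reals.
Write $q\leq p$ if $p$ is an initial segment of $q$.
A filter $G$ is \emph{generic} if it meets all dense sets in $\X$.
Every condition lies in one, as $\X$ is countable.
For $A\in\X$ put $A^G=\{x:\exists p{\in}G\ A(p,x)\}$, and let $\X[G]$ be the family of all $A^G$.
It contains $\X$ and the union $\lhd$ of the orderings in $G$.
Say that $p$ \emph{forces} $\psi(a,\bar A)$ if $\psi(a,\bar A^G)$ holds in $(M,\X[G])$ for all generic $G\ni p$.

\emph{Step 1: the forcing theorem.}
For every fixpoint formula $\psi$:
\begin{enumerate}
\item[(i)] forcing $\psi$ is defined in $(M,\X)$ by a fixpoint formula $\psi^*(p)$ in which relation variables have the same polarities as in $\psi$;
\item[(ii)] if $\psi$ holds in $(M,\X[G])$, then some $p\in G$ forces it.
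\end{enumerate}
The proof is by induction on depth and then on length.
The first-order clauses are the standard ones, with $p,q,r$ ranging over conditions.
Atomic formulas of the signature are unchanged.
The formula $X(t)^*$ says that every $q\leq p$ is compatible with some $r$ satisfying $X(r,t)$.
The formula $(\lnot\psi)^*$ is $\forall q{\leq}p\,\lnot\psi^*(q)$, and $*$ commutes with $\land$ and $\forall$.
The dense sets needed in these cases belong to $\X$ by closedness.

For $\mu X x.\eta$, fix the parameters and let $B=\mu X(p,x).\eta^*$ in $(M,\X)$.
As $B$ is a fixpoint, $B(p,x)$ holds iff $p$ forces $\eta(x,B)$.
By the induction hypothesis, $B^G$ is therefore a fixpoint of $\eta$ for every generic $G$, and $B(p,x)$ holds iff $x\in B^G$ for all generic $G\ni p$.
It remains to show that $B^G$ is contained in each pre-fixpoint $A^G$.
Let $A'(p,x)$ hold iff $p$ forces
\[
  \forall y\,(\eta(y,A)\to A(y))\to A(x).
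\]
This formula has smaller depth.
So $A'\in\X$, and for every generic $H$ the relation $A'^H$ is $A^H$ if that is a pre-fixpoint, and is the full relation otherwise.
In both cases it is a pre-fixpoint.
Hence if $p$ forces $\eta(x,A')$, then $x\in A'^H$ for all generic $H\ni p$, which means $A'(p,x)$.
Thus $A'$ is a pre-fixpoint of $\eta^*$.
It follows that $B\subseteq A'$ and $B^G\subseteq A'^G=A^G$.

Fix a generic $G$ and let $\X'=\X[G]$.
The structure $(M,\X')$ is closed, since $\psi$ defines the relation $(\psi^*)^G$ in it.

\emph{Step 2: the axioms.}
A coded descending sequence of conditions has its union as a lower bound.
By \DC, for each $A\in\X$ the conditions that decide $A(n)$ for all $n\in N$ are therefore dense.
So every subset of $N$ in $\X'$ belongs to $\X$.
This gives induction for $N$.
It gives \Sup{} by considering the rationals that lie below some element of the set.

By density every real occurs in a condition in $G$, and these conditions are initial segments of $\lhd$.
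So $\lhd$ is a linear order with countable proper initial segments.
A nonempty set in $\X'$ meets one of these conditions.
The intersection is indexed by a subset of $N$, so it belongs to $\X$ and has a least element.
Thus $\lhd$ is a well-ordering.
For \DC, choose $\lhd$-least successors by recursion on $N$.
The resulting sequence is defined by a fixpoint, and so is coded by a real.

\emph{Step 3: absoluteness.}
Use induction on the formula.
By Theorem~\ref{thm:stages} and Lemma~\ref{lem:runs}(3), a least fixpoint in $(M,\X)$ is the field of a complete run.
By the induction hypothesis, the equations of this run also hold in $(M,\X')$.
It stays well-founded, because both structures satisfy \DC{} and have the same reals.
By Lemma~\ref{lem:runs}(3) its field is the least fixpoint in $(M,\X')$ as well.
\end{proof}

\subsection{Completeness}

The scheme of \emph{$\Sigma^2_1$-choice} is $\forall x\exists X\,\theta(x,X)\to\exists Z\forall x\,\theta(x,Z_x)$ for projective $\theta$.
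Let $\mathsf{CH}$ state that there is a well-ordering of the reals whose proper initial segments are countable.

\begin{theorem}[Completeness]\label{thm:dgl}
For every \dGL-formula $\varphi$ the following are equivalent:
\begin{enumerate}
\item $\dGLp\vdash\varphi$;
\item $\PCA+\DC$ proves that $\varphi$ is valid;
\item $\PCA+\DC+\Sigma^2_1\text{-choice}+\mathsf{CH}$ proves that $\varphi$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:pca} and Proposition~\ref{prop:cert}, every model of $\PCA+\DC$ is a closed model of $T_\R$.
So (1) implies (2) by Lemma~\ref{lem:sound}.
Clearly (2) implies (3).

Suppose (1) fails.
The formula $\varphi$ is provably equivalent to one without differential equations, and by Lemma~\ref{lem:sound} this equivalence holds in all closed models of $T_\R$.
So assume that $\varphi$ is a \GL-formula.
It is not derivable in \GL{} from real arithmetic, \Arch{} and \Lim.
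By \eqref{eq:henkin} and Lemma~\ref{lem:lim} it fails in a closed model of $T_\R$, which can be taken countable.
Let $T$ consist of $T_\R$, the sentence $\exists x\,\lnot\varphi$, and the statement that a new predicate $\lhd$ is a well-ordering with countable proper initial segments.
This is a theory with pairing, and it has a closed model by Lemma~\ref{lem:force}.
By Proposition~\ref{prop:exist} it has a model of \CC{} and \Coll.
That model satisfies $\PCA+\DC+\mathsf{CH}$.
It satisfies $\Sigma^2_1$-choice by taking the $\lhd$-least $z$ in \Coll.
So (3) fails.
\end{proof}

In particular, a new axiom for differential equations or for loops adds no theorems to \dGLp{} if each of its instances can be justified in the theory of (3).

\begin{corollary}[Expressive power]\label{cor:delta}\
\begin{enumerate}
\item If $\PCA+\DC$ proves $\exists X\,\psi(x,X)$ for a fixpoint formula $\psi$ with all free variables shown, then \dGLp{} proves $\exists z\,\psi(x,\{w:\chi(w,x,z)\})$ for some \dGL-formula $\chi$.
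\item A subset of $\R^n$ is defined by a \dGL-formula iff it is defined by a parameter-free $\Sigma^2_1$-formula that $\PCA+\DC$ proves equivalent to a $\Pi^2_1$-formula.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is Theorem~\ref{thm:witness} for $T_\R$, with \eqref{eq:pca} and Lemma~\ref{lem:lim}.
Here $N$ is replaced by its definition.

For (2), Proposition~\ref{prop:cert} makes a \dGL-formula $\varphi(x)$ provably equivalent to both $\exists Y\bar U\,(\delta_\varphi\land Y(x))$ and $\forall Y\bar U\,(\delta_\varphi\to Y(x))$.
The condition $\delta_\varphi$ is projective by \DC.
Conversely suppose that $\exists X\theta\leftrightarrow\lnot\exists X\eta$ is provable for projective $\theta$ and $\eta$.
Then $\exists X(\theta\lor\eta)$ is provable, and (1) provides a witness $\chi$.
In any state at most one of $\theta$ and $\eta$ has a solution.
So $\exists X\theta$ is equivalent to $\exists z\,\theta(x,\{w:\chi\})$, which is expressible in \dGL{} by Lemma~\ref{lem:henkin}.
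\end{proof}

The strength of the calculus is already visible on programs without a second player.

\begin{corollary}[Safety of counter programs]
There is an integer polynomial $p$ such that \dGLp{} proves
\[
  \lnot\dia{x_1:=0;\dots;x_k:=0;\ (x_1:=x_1+1\cup\dots\cup x_k:=x_k+1)^*}\ p(x_1,\dots,x_k)=0,
\]
although $\mathsf Z_2$ with the scheme of dependent choice does not prove that $p$ has no zero in the natural numbers.
\end{corollary}

\begin{proof}
Let $S$ be the latter theory.
By the Matiyasevich theorem in Peano arithmetic \cite{HP}, choose $p$ such that having no natural zero is provably equivalent to the consistency of $S$.
In $\PCA+\DC$, satisfaction for projective formulas in negation normal form is a least fixpoint, hence a set.
The schemes of $S$ hold for all sets, so all axioms of $S$ are satisfied.
Induction on derivations shows that $S$ is consistent.
Theorem~\ref{thm:dgl} and G\"odel's second incompleteness theorem finish the proof.
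\end{proof}

\section{Related Work}

Differential game logic is complete relative to its differentially expressive fragments \cite{P15} and to its fragment without differential equations \cite{AP22}.
With rational play it is complete relative to its single-player fragment \cite{AP25}.
Those results take all valid formulas of a fragment as given.
Theorem~\ref{thm:dgl} compares two effective proof systems and places no restriction on play.

M\"ollerfeld \cite{Moe} determined the strength of the $\mu$-calculus over arithmetic, following Lubarsky's analysis of its definable sets \cite{Lub}.
Nonmonotone inductions already play a role there.
Curzi and Das \cite{CD} formalize the theory of fixpoints in $\Pi^1_2\text{-}\mathsf{CA}_0$.
Pacheco and Yokoyama \cite{PY} obtain finite chains of $\beta_2$-submodels from iterated inductive definitions and combine them by compactness.
Lemma~\ref{lem:collect} is in the same spirit, and also resembles the model-theoretic proof of Buss's witnessing theorem in bounded arithmetic \cite{Zambella}.
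Comprehension for unique witnesses of arithmetical conditions is a known form of $\mathsf{ATR}_0$ \cite{Simpson}.

Stage comparison is due to Moschovakis \cite{Mosch}.
Inflationary and least fixpoints were identified by Gurevich and Shelah \cite{GS} on finite structures and by Kreutzer \cite{Kreutzer} on all structures.
Sato \cite{Sato} studies positive elementary inductions in class theory and higher-order arithmetic.
There, as in \eqref{eq:pca}, well-foundedness needs no quantifier of the highest order.

\section{Conclusion}

Fixpoint induction in first-order game logic has exactly the power of comprehension for unique certificates, and of comprehension for all certificates when there is pairing.
With two additional axioms, differential game logic consequently proves the same statements about hybrid games as third-order arithmetic with $\Pi^2_1$-comprehension and dependent choice.
Any valid formula that it fails to prove is unprovable in that theory too, even with the continuum hypothesis.

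\begin{thebibliography}{99}
\bibitem{AP22} N.~Abou El Wafa and A.~Platzer. First-order game logic and modal $\mu$-calculus. arXiv:2201.10012, 2022.
\bibitem{AP25} N.~Abou El Wafa and A.~Platzer. Differential equations as fixpoints and games. arXiv:2504.03495, 2025.
\bibitem{CD} G.~Curzi and A.~Das. Computational expressivity of (circular) proofs with fixed points. arXiv:2302.14825, 2023.
\bibitem{Felgner} U.~Felgner. Comparison of the axioms of local and universal choice. \emph{Fund. Math.} 71, 1971.
\bibitem{GS} Y.~Gurevich and S.~Shelah. Fixed-point extensions of first-order logic. \emph{Ann. Pure Appl. Logic} 32, 1986.
\bibitem{HP} P.~H\'ajek and P.~Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.
\bibitem{Kreutzer} S.~Kreutzer. Expressive equivalence of least and inflationary fixed-point logic. \emph{Ann. Pure Appl. Logic} 130, 2004.
\bibitem{Lub} R.~Lubarsky. $\mu$-definable sets of integers. \emph{J. Symb. Logic} 58, 1993.
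\bibitem{Moe} M.~M\"ollerfeld. \emph{Generalized Inductive Definitions: The $\mu$-Calculus and $\Pi^1_2$-Comprehension}. PhD thesis, Universit\"at M\"unster, 2002.
\bibitem{Mosch} Y.~Moschovakis. \emph{Elementary Induction on Abstract Structures}. North-Holland, 1974.
\bibitem{PY} L.~Pacheco and K.~Yokoyama. Determinacy and reflection principles in second-order arithmetic. arXiv:2209.04082, 2022.
\bibitem{Parikh} R.~Parikh. Propositional game logic. In \emph{FOCS}, 1983.
\bibitem{P15} A.~Platzer. Differential game logic. \emph{ACM Trans. Comput. Log.} 17(1), 2015.
\bibitem{Sato} K.~Sato. Full and hat inductive definitions are equivalent in NBG. \emph{Arch. Math. Logic} 54, 2015.
\bibitem{Simpson} S.~Simpson. \emph{Subsystems of Second Order Arithmetic}. 2nd edition, Cambridge University Press, 2009.
\bibitem{Zambella} D.~Zambella. Notes on polynomially bounded arithmetic. \emph{J. Symb. Logic} 61, 1996.
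\end{thebibliography}

\appendix
\section{Henkin Completeness}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:henkin}]
Both calculi are sound for closed structures, because there every formula defines a member of $\X$ and every fixpoint is least in $\X$.
By Theorem~\ref{thm:source} it remains to prove (1) and completeness for \Lmu.
By compactness and generalization, one may assume $\Delta=\emptyset$.

\emph{Translation.}
Rename the bound variables of a fixpoint formula apart, and write quantifiers as nondeterministic assignments.
Replace $[\mu X x.\psi](t)$ by $\dia{x:=t}\mu X.\psi$, and each $X(s)$ inside it by $\dia{x:=s}\dia{v:=0}X$.
Assignments to tuples are performed through auxiliary variables.
The tuple $v$ lists these auxiliary variables and the variables bound within $\psi$.

The variables outside $x$ and $v$ are unchanged when $X$ is reached.
For each value of them, the modal operator thus applies the original operator to the section of $X$ at $v=0$.
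So this section of a modal pre-fixpoint is a pre-fixpoint of the original operator.
Conversely, a pre-fixpoint for one value extends to a modal pre-fixpoint, by ignoring $v$ and taking all states at the other values.
Hence the least pre-fixpoints agree.
By induction on the formula, the translation preserves meaning in every general structure in which \Lmu-formulas with parameters define members of $\X$ and their fixpoints are least in $\X$.
This proves (1), and shows that every such structure is closed.

\emph{Induction under a hypothesis.}
Suppose that no free variable of $H$ occurs in $\psi$, and that $\psi$ is positive in the propositional variables being replaced.
If $\vdash H\to(\alpha_i\to\beta_i)$ for all $i$, then
\[
  \vdash H\to(\psi(\bar\alpha)\to\psi(\bar\beta)).
\]
This is proved by induction on $\psi$.
Modalities do not affect $H$.
For $\mu Y.\eta$, put $m\equiv\mu Y.\eta(Y,\bar\beta)$.
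The induction hypothesis and unfolding give $\eta(H\to m,\bar\alpha)\to(H\to m)$, and the fixpoint rule concludes this case.
Greatest fixpoints are dual.

Now take $H\equiv\forall v\,(\psi(\chi)\to\chi)$, where $v$ lists all variables of $\psi$.
The observation gives $\vdash\psi(H\to\chi)\to(H\to\chi)$, so the fixpoint rule yields
\begin{equation}\label{eq:park}
  \vdash\ \forall v\,(\psi(\chi)\to\chi)\to(\mu X.\psi\to\chi).
\end{equation}

\emph{The model.}
Let $\varphi$ be unprovable, and treat fixpoints without free propositional variables as atomic formulas.
By G\"odel's completeness theorem there is a structure $M$ in which all provable formulas are valid and $\varphi$ fails in some state.
Let $\X$ consist of the relations that \Lmu-formulas define in $M$ with parameters.
By unfolding and \eqref{eq:park}, each $\mu X.\psi$ denotes the least pre-fixpoint in $\X$.
So \Lmu-formulas have the same meaning in $M$ as in $(M,\X)$, and $(M,\X)$ is closed by the first part of the proof.
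\end{proof}

\end{document}
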